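\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\E}{\mathbb{E}}

\title{The Optimal Rate of Zero-Error Coding\\ for Computing Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes a finite memoryless source $X$, and a decoder with side information $Y$ must recover $f(X,Y)$ with zero error. Charpenay, Le Treust and Roumy found a single-letter formula for the optimal rate when all pairs of source symbols share side information, and left the general case open. We prove that no algorithm, given the finite alphabets, a rational distribution $P_{X,Y}$ and the function $f$, approximates the optimal rate within an additive constant, or within any computable tolerance $o(\log|\mathcal X|)$. In particular, there is no general single-letter formula with computable cardinality bounds. The result holds for uniform $X$ and Boolean $f$, for both variable-length and fixed-length codes, and even if each source symbol shares side information with all but an $\varepsilon$-fraction of the alphabet. The main step is a rigidity theorem for exponentially sparse subsets of powers of a fixed pseudorandom graph. It shows that good codes for suitable sources describe finite actions of a free group. We then apply the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.
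\end{abstract}

\section{Introduction}

Figure \ref{fig:setting} shows one encoder, one decoder and a noiseless link. The pairs $(X_t,Y_t)$ are i.i.d.\ on finite alphabets. The encoder sees $X^n$, and the decoder, which sees $Y^n$, has to output all the values $f(X_t,Y_t)$ without ever making a mistake. Can the least possible rate $R^*$ be calculated from $P_{X,Y}$ and $f$?

\begin{figure}[b]
\centering
\begin{tikzpicture}[>=stealth]
\node (x) at (0,0) {$X^n$};
\node[draw] (e) at (1.3,0) {$\phi_e$};
\node[draw] (d) at (3.7,0) {$\phi_d$};
\node (o) at (6,0) {$(f(X_t,Y_t))_{t\le n}$};
\node (y) at (3.7,0.95) {$Y^n$};
\draw[->] (x)--(e);
\draw[->] (e)--node[above]{$nR$ bits}(d);
\draw[->] (d)--(o);
\draw[->] (y)--(d);
\end{tikzpicture}
\caption{The point-to-point computing problem.}
\label{fig:setting}
\end{figure}

For the neighboring error criteria the answer is yes. Orlitsky and Roche \cite{OR} give a single-letter formula when the error probability only has to vanish. Formulas based on K\"orner's graph entropy \cite{Korner} are also known for the stronger ``unrestricted inputs'' criterion \cite{AO,Shay}. Our criterion, zero error on the support of the source, is called ``restricted inputs''. For $f(X,Y)=X$ it goes back to Witsenhausen \cite{Wits}, and the rate is then the complementary graph entropy \cite{Koulgi}; see \cite{CLRadd} for classes in which that quantity can be evaluated.

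For general $f$, Charpenay, Le Treust and Roumy \cite{CLR} express $R^*$ as a limit of chromatic entropies. They also allow the encoder to observe a function $g(Y)$. Under their ``pairwise shared side information'' condition, the limit is an average of K\"orner entropies, and they point out that no formula is known in general. Meng and Ramamoorthy \cite{MR} study fixed-length codes. They show that the $n$-letter characteristic graph lies between an AND power and an OR power, and determine when it equals one of the two.

Undecidability is known in other parts of information theory: for channels with memory \cite{EPG}, for network coding \cite{Li}, and for limits of entropy functions \cite{Yashfe}. Wydaeghe \cite{Wyd} uses $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY} to show that the capacity of Gaussian networks is uncomputable, and reviews recent results on discrete multi-user channels. Boche and Deppe \cite{BD} prove that zero-error capacity is uncomputable when the transition probabilities are given as computable reals, so that their zeros cannot be recognized. Our problem has no memory and no network, and its input is a finite table of rationals.

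We prove that $R^*$ is nevertheless uncomputable. Thus the formula of \cite{CLR} has no computable extension to all instances, nor even to those in which a $(1-\varepsilon)$-fraction of the pairs share side information. The reduction starts from the subgroup tests that were used to refute the Aldous--Lyons conjecture \cite{BCLV,BCV}. It is easy to turn a finite group action into a code. The work lies in the converse, which must extract an action from an arbitrary good code whose length is unbounded in terms of the alphabet. For this we prove a rigidity theorem for partial homomorphisms of graph powers. Earlier results in this spirit concern full powers or subsets of constant density \cite{LN,ADFS}, whereas our subsets have exponentially small density.

The result has two limits. The alphabets grow with the Turing machine being encoded, so we do not exhibit one instance whose rate is a noncomputable number. Also, the proof does not apply to $f(X,Y)=X$, so it does not decide whether complementary graph entropy or Shannon capacity is computable.

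Sections \ref{sec:problem} and \ref{sec:graphs} set up the problem and its graphs. Section \ref{sec:main} states the main theorem, the rigidity theorem and the construction, and Section \ref{sec:example} gives an example. The two theorems are proved in Sections \ref{sec:proofmain} and \ref{sec:proofrigid}.

\section{Problem statement}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, except in Section \ref{sec:proofrigid}. An \emph{instance} consists of finite sets $\cX,\cY,\mathcal U$, a rational distribution $P_{X,Y}$ whose marginals have full support, and a function $f:\cX\times\cY\to\mathcal U$. This is the model of \cite{CLR} with constant $g$, so our negative results apply to that model too.

\begin{definition}[Codes, optimal rates]
A zero-error code of length $n$ is a map $\phi_e:\cX^n\to\{0,1\}^*$ with prefix-free image, together with a map $\phi_d$ such that
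\[
\phi_d(y^n,\phi_e(x^n))=(f(x_t,y_t))_{t\le n}
\]
whenever $P^n_{X,Y}(x^n,y^n)>0$. Its rate is the expected length of $\phi_e(X^n)$ divided by $n$. The infimum of the rates of all such codes is $R^*$. The infimum over codes whose codewords all have the same length is $R^*_{\rm fl}$.
\end{definition}

\section{Characteristic graphs}\label{sec:graphs}

Two symbols $x,x'$ \emph{share} if $P_{X,Y}(x,y)P_{X,Y}(x',y)>0$ for some $y$. They \emph{agree} if they share and $f(x,y)=f(x',y)$ for every such $y$. With constant $g$, the condition of \cite{CLR} says that all pairs share.

\begin{definition}[Relation pair, characteristic graph]
A relation pair $\sR$ is a finite set $\cX$ with two reflexive symmetric relations, ``share'' and ``agree'', the second contained in the first. Its graph $G_{[n]}$ has vertex set $\cX^n$. Two words are joined if they share at every position and fail to agree at some position.
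\end{definition}

This is the graph of \cite{CLR}. An encoder has a zero-error decoder exactly when the preimage of each codeword is independent in $G_{[n]}$.

Every relation pair comes from an instance with uniform $X$ and Boolean $f$. Let $\cY$ consist of the sets $\{x,x'\}$ of sharing symbols, singletons included, and let $Y$ be uniform among those containing $X$. Order $\cX$, and put $f(x,y)=1$ exactly when $y=\{x,x'\}$, where $x<x'$ and the two symbols do not agree. We call this the \emph{standard instance} of $\sR$.

Let $\alpha$ denote the independence number. Products of independent sets are independent, so Fekete's lemma gives
\[
a(\sR):=\sup_n\tfrac1n\log\alpha(G_{[n]})=\lim_n\tfrac1n\log\alpha(G_{[n]}).
\]
Call $\sR$ \emph{transitive} if the permutations preserving both relations act transitively on $\cX$.

\begin{proposition}\label{prop:trans}
The standard instance of a transitive relation pair satisfies $R^*=R^*_{\rm fl}=\log|\cX|-a(\sR)$.
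\end{proposition}

\begin{proof}
The expected length of a code is at least
\[
H(\phi_e(X^n))\ge n\log|\cX|-\log\alpha(G_{[n]}).
\]
Conversely, $G_{[n]}$ is vertex-transitive. Take more than $n|\cX|^n\ln|\cX|/\alpha(G_{[n]})$ images of a largest independent set under independent uniform automorphisms. With positive probability they cover $\cX^n$. Sending the index of an image containing $X^n$ is a fixed-length code. Let $n\to\infty$.
\end{proof}

\section{Uncomputability of the optimal rate}\label{sec:main}

\begin{theorem}[Main theorem]\label{th:main}
Fix $\varepsilon>0$ and a computable function $\tau:\mathbb N\to\mathbb N$ with $\tau(u)=o(\log u)$. No algorithm, given an instance, always returns a rational number within $\tau(|\cX|)$ of $R^*$. This remains true if the algorithm only has to work on instances in which
\begin{itemize}
\item[-] $X$ is uniform, $f$ is Boolean, and $R^*=R^*_{\rm fl}$;
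\item[-] each source symbol shares with at least $(1-\varepsilon)|\cX|$ source symbols.
\end{itemize}
\end{theorem}

For comparison, $0\le R^*\le\log|\cX|$ always holds.

By a \emph{single-letter expression} we mean a finite expression built from entropies by rational linear combinations, minima and maxima, and infima and suprema over distributions on specified finite alphabets. The distributions may be subject to polynomial constraints with rational coefficients. These cover prescribed marginals, supports and Markov chains. The auxiliary alphabets may be as large as desired, so formulas using a specified finite number of letters are included.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item No algorithm produces, for every instance, a single-letter expression equal to $R^*$.
\item No computable function of the instance bounds the length needed to reach rate $R^*+1$.
\item If an algorithm lists valid rational lower bounds on $R^*$ for each instance, then on some instance all its bounds are at most $R^*-1$.
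\end{enumerate}
\end{corollary}

\begin{proof}
A single-letter expression can be evaluated to any precision: approximate $-t\log t$ uniformly by a rational polynomial, and use Tarski's decision procedure \cite{Tarski}. The best rate at a given length is found by a finite search. Finally, if some listed bound always exceeded $R^*-1$, we could list bounds and codes until a bound and a rate differed by less than $1$. So the failure of any item would contradict Theorem \ref{th:main} with $\tau=1$.
\end{proof}

We now state the ingredients of the reduction. For a reflexive symmetric relation $\simeq$ on a set $\Omega$, we call $u,v$ \emph{close} if $u\simeq v$. Tuples are close if they are close entry by entry.

\begin{definition}[Generic relation]\label{def:generic}
Let $|\Omega|=N$ and let $1/q$ be a positive integer. Let $\Gamma$ be the $0/1$ matrix of $\simeq$, and $J$ the all-ones matrix. The relation is $q$-generic if:
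\begin{itemize}
\item[(G1)] $\|\Gamma-qJ\|\le\rho:=\sqrt N/q$ in operator norm.
\item[(G2)] Let $w\in\{1,2\}$ and $L'\le L:=q^{-3}$. If all entries of $u^1,\dots,u^L,v^1,\dots,v^{L'}\in\Omega^w$ are distinct, then fewer than $6q^wL^2$ pairs $(i,j)$ satisfy $u^i\simeq v^j$.
\end{itemize}
\end{definition}

\begin{definition}[Coherent set, copy]
Let $\cA$ be a set of $n$ indices, the inputs, and $\cB$ a disjoint set of $kn$ indices, the outputs. A set $S\subseteq\Omega^{\cA\cup\cB}$ is coherent if
\[
x_\cA\simeq z_\cA\ \Longrightarrow\ x_\cB\simeq z_\cB\qquad(x,z\in S).
\]
An output $t$ is a copy on $S$ if there is an input $s$ with $x_t=x_s$ for all $x\in S$.
\end{definition}

A set on which every output is constant or a copy is coherent. The next theorem is a converse for large sets. Its condition on $N$ does not involve $n$.

\begin{theorem}[Rigidity]\label{th:rigid}
There is an absolute integer constant $C\ge1$ with the following property. Let $k\ge1$ and $1/\gamma\ge100$ be integers, and put $c=\gamma^3/(100(k+1))$. Suppose that $1/q=N^c$ is an integer and
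\begin{equation}\label{eq:Nlarge}
N^{c^2}\ge\big(2^{C(k+1)}/c\big)^6 .
\end{equation}
Let $\simeq$ be $q$-generic on $\Omega=\Theta\times\Pi$, where $|\Omega|=N$ and $|\Pi|=N^\gamma$. Call the two components of a symbol its tag and its payload.

For every $n\ge1$, every coherent set $S_0$ with $|S_0|\ge|\Theta|^n$ has a subset $\Sigma$ such that
\begin{enumerate}
\item $|\Sigma|\ge|S_0|\,|\Theta|^{-n}\,|\Pi|^{-C\gamma n}$;
\item every output is constant or a copy on $\Sigma$;
\item a word of $\Sigma$ is determined by the payloads of its inputs.
\end{enumerate}
\end{theorem}

\begin{definition}[Test]
Let $\cJ$ be a set of $k$ letters, consisting of free generators and their inverses. A test is a finite set $\cK$ of words over $\cJ$, with a family $\cD$ of subsets of $\cK$. In a right action of the free group on a finite nonempty set, a point $v$ passes if $\{w\in\cK:v\cdot w=v\}\in\cD$, and fails otherwise.
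\end{definition}

\begin{theorem}[Bowen, Chapman, Lubotzky, Vidick]\label{th:BCLV}
From a Turing machine one can compute a test and a rational $\beta\in(0,1]$ with the following properties. If the machine halts, there is a finite action in which all points pass. Otherwise, in every finite action at least a $\beta$-fraction of the points fail.
\end{theorem}

This is the combination of \cite[Theorems 7.3 and 7.4]{BCLV}; the latter is proved in \cite{BCV}. There a test is a distribution on finitely many challenges, each of which examines finitely many words. To get the form above, let $\cK$ contain all these words, and accept the subsets that pass every challenge of positive probability.

\begin{definition}[Relation pair of a test]\label{def:pair}
Choose $r\ge2$ such that the set $W$ of all words of length at most $r$, reduced or not, contains $\cK$. Write $e$ for the empty word. In the setting of Theorem \ref{th:rigid}, take $\Pi=[Q]^W$ with $Q>|W|$. The alphabet $\cX$ consists of the tuples $(x_0,(x_j)_{j\in\cJ})\in\Omega^{k+1}$ whose payloads $p^0,p^j$ satisfy
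\begin{align}
&\{w\in\cK:p^0(w)=p^0(e)\}\in\cD,\label{eq:accept}\\
&p^0(jj^{-1})=p^0(e)\qquad(j\in\cJ),\label{eq:inverse}\\
&p^j(w)=p^0(jw)\qquad(j\in\cJ,\ |w|<r).\label{eq:shift}
\end{align}
Two symbols share if their components $x_0$ are close. They agree if all $k+1$ components are close.
\end{definition}

In a word of $\cX^n$, regard the $n$ components $x_0$ as inputs and the other components as outputs. The independent sets of $G_{[n]}$ are then exactly the coherent subsets of $\cX^n$.

\begin{proposition}[Actions and codes]\label{prop:gap}
Let $n\ge1$ and $\beta\in(0,1]$.
\begin{enumerate}
\item If all points pass in some action on $n$ points, then
\[
\tfrac1n\log\alpha(G_{[n]})\ge\log|\Theta|+\log(Q-|W|).
\]
\item If at least $\beta n$ points fail in every action on $n$ points, and $\gamma\le\beta/(4C|W|^2)$, then
\[
\tfrac1n\log\alpha(G_{[n]})\le\log|\Theta|+\Big(1-\frac{\beta}{4|W|}\Big)\log Q+|W|.
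\]
\end{enumerate}
\end{proposition}

\section{Example}\label{sec:example}

Take one generator $j$, $\cK=\{j,j^2,j^3\}$ and $r=3$, so that $|W|=15$. Take $\gamma\le1/(900C)$ and $Q$ large.

In the first test, a point passes if it is fixed by $j^3$ but not by $j$. Every point of a $3$-cycle passes. Give its points arbitrary tags and distinct labels in $[Q]$. Let $u_v\in\Omega$ record the tag of $v$ and the labels of the points $v\cdot w$. The words
\[
\big((u_1,u_2,u_3),\ (u_2,u_3,u_1),\ (u_3,u_1,u_2)\big)\in\cX^3
\]
form an independent set. Indeed, if two of them share at all three positions, then their entries $u_1,u_2,u_3$ are respectively close, so they agree at all three positions. This set has at least $\log|\Theta|+\log(Q-2)$ bits per letter. In actions on one or two points, every point fails. Hence independent sets of length $1$ or $2$ have at most
\begin{equation}\label{eq:ex}
\log|\Theta|+\tfrac{59}{60}\log Q+15
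\end{equation}
bits per letter.

In the second test, a point passes if it is fixed by $j^2$ and $j^3$ but not by $j$. The conditions \eqref{eq:accept}--\eqref{eq:shift} can still be met, but no point of any action passes. Now \eqref{eq:ex} is an upper bound at every length. For the tests of Theorem \ref{th:BCLV}, it is undecidable whether a gain like that of the first test ever appears.

\section{Proof of Theorem \ref{th:main}}\label{sec:proofmain}

In this section we assume Theorem \ref{th:rigid}.

\subsection{Definitions}

Let $\sR$ be a relation pair on $\cX$. For a type $P$ with denominator $m$, let $T_P\subseteq\cX^m$ be its type class. For an integer $\ell\ge1$, define a relation pair $\sR_{P,\ell}$ on $T_P\times[\ell]$ as follows. The symbols $(x,i)$ and $(x',i')$ share if $i\ne i'$, or if $x,x'$ share at all $m$ positions. They agree if $i=i'$ and $x,x'$ agree at all $m$ positions.

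Permuting the positions and the set $[\ell]$ shows that $\sR_{P,\ell}$ is transitive. Each symbol shares with at least a $(1-1/\ell)$-fraction of the alphabet.

\subsection{Main proof}

\begin{lemma}\label{lem:exist}
Fix an integer $1/c\ge100$. For all large $N$ with $1/q=N^c$ an integer, a $q$-generic relation on $N$ points exists.
\end{lemma}

\begin{lemma}\label{lem:sym}
If $m>s:=|\cX|$, then
\[
(m-s)a(\sR)-s\log(m+1)\le\max_Pa(\sR_{P,\ell})\le m\,a(\sR)+\log\ell .
\]
\end{lemma}

Suppose that the algorithm excluded by Theorem \ref{th:main} exists. Given a Turing machine, compute the test and $\beta$ of Theorem \ref{th:BCLV}, and choose $W$. Choose an integer $1/\gamma\ge\max(100,4C|W|^2/\beta)$, which determines $c$.

Search through the powers $Q$ of $2^{1/c}$, with $N=Q^{|W|/\gamma}$, until \eqref{eq:Nlarge} holds,
\[
Q\ge2|W|,\qquad \frac{\beta}{4|W|}\log Q\ge|W|+7,
\]
and a generic relation is found. These conditions are decidable, and the search ends by Lemma \ref{lem:exist}. Form the relation pair $\sR$ of Definition \ref{def:pair}. If its alphabet is empty, the machine does not halt, by Proposition \ref{prop:gap}. Otherwise put $b=\log|\Theta|+\log Q-1$. The same proposition gives
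\begin{equation}\label{eq:dich}
\begin{aligned}
a(\sR)&\ge b&&\text{if the machine halts,}\\
a(\sR)&\le b-6&&\text{otherwise.}
\end{aligned}
\end{equation}

Fix an integer $\ell\ge1/\varepsilon$. Find $m>s$ such that
\[
s\log s+s\log(m+1)\le m,\quad\log\ell\le m,\quad\max_{u\le\ell s^m}\tau(u)\le m .
\]
This is possible since $\tau$ is computable and $\tau(u)=o(\log u)$. By Lemma \ref{lem:sym} and $a(\sR)\le\log s$, the number $\max_Pa(\sR_{P,\ell})$ is within $m$ of $m\,a(\sR)$.

Run the supposed algorithm on the standard instances of the finitely many pairs $\sR_{P,\ell}$. They have all the properties listed in the theorem. By Proposition \ref{prop:trans}, we obtain each $a(\sR_{P,\ell})$ with error less than $2m$. Hence we obtain $a(\sR)$ with error less than $3$. By \eqref{eq:dich}, this decides whether the machine halts, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:gap} and Lemmas \ref{lem:exist}, \ref{lem:sym}}

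\begin{proof}[Proof of Proposition \ref{prop:gap}]
1) Take an action on $[n]$ in which all points pass. Choose arbitrary tags, and labels $\lambda_v\in[Q]$ such that $\lambda_v\ne\lambda_{v\cdot w}$ whenever $w\in W$ and $v\cdot w\ne v$. Since $W$ is closed under inversion, choosing the labels one at a time gives at least $(Q-|W|)^n$ possibilities.

Let $u_v\in\Omega$ have the tag of $v$ and the payload $(\lambda_{v\cdot w})_{w\in W}$. At position $v$ put the symbol $(u_v,(u_{v\cdot j})_{j\in\cJ})$. It satisfies \eqref{eq:accept}--\eqref{eq:shift}. Different choices of tags and labels give different words. Every output is a copy, so the set of these words is coherent.

2) Let $S_0\subseteq\cX^n$ be independent. We may assume $|S_0|\ge|\Theta|^n$. Take $\Sigma$ from Theorem \ref{th:rigid}. Write $p_t$ for the payload of input $t\in[n]$, and $\lambda_t=p_t(e)$. Choose $\Sigma'\subseteq\Sigma$, with $|\Sigma'|\ge2^{-|W|n}|\Sigma|$, on which each set
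\[
W_t=\{w\in W:p_t(w)=\lambda_t\}
\]
does not depend on the word.

If the output $j$ at position $t$ is a copy on $\Sigma$, choose an input that it copies and call it $t\circ j$. Otherwise that output is constant, and $t\circ j$ is undefined. Define $t\circ w$ by iteration, with $t\circ e=t$. Induction on $|w|$, using \eqref{eq:shift}, shows for $w\in W$ that on $\Sigma'$
\begin{equation}\label{eq:follow}
p_t(w)=\begin{cases}\lambda_{t\circ w}&\text{if $t\circ w$ is defined,}\\ \text{a constant}&\text{otherwise.}\end{cases}
\end{equation}
So a word of $\Sigma'$ is determined by $(\lambda_t)_{t\le n}$.

Call $t$ \emph{good} if $t\circ w=t$ for all $w\in W_t$, and let $B$ be the number of points that are not good. For each of those points, \eqref{eq:follow} shows that $\lambda_t$ is constant, or equals $\lambda_{t'}$ for a fixed $t'\ne t$. These equations split $[n]$ into classes with a common label. Each of the $B$ points has a constant label or lies in a class of size at least $2$. Therefore
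\begin{equation}\label{eq:labels}
|\Sigma'|\le Q^{n-B/2}.
\end{equation}

We next build an action. Let $D_j=\{t:t\circ jj^{-1}=t\}$. The map $t\mapsto t\circ j$ is a bijection from $D_j$ to $D_{j^{-1}}$, with inverse $t\mapsto t\circ j^{-1}$. For each generator $j$, extend it to a permutation of $[n]$. By \eqref{eq:inverse}, the resulting action satisfies $t\cdot j=t\circ j$ for every good $t$ and every letter $j$.

For all but at most $|W|B$ points $t$, all the points $t\cdot w$ with $w\in W$ are good. For such $t$ we have $t\circ w=t\cdot w$ for $w\in W$. If $t\cdot w=t$, then $w\in W_t$ by \eqref{eq:follow}. The converse holds because $t$ is good. So $t$ passes, by \eqref{eq:accept}. It follows that $|W|B\ge\beta n$. With \eqref{eq:labels},
\[
|S_0|\le|\Theta|^n\,Q^{C\gamma|W|n}\,2^{|W|n}\,Q^{n-\beta n/(2|W|)}.
\]
Since $C\gamma|W|\le\beta/(4|W|)$, this is the claimed bound.
\end{proof}

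\begin{proof}[Proof of Lemma \ref{lem:exist}]
Make each pair of distinct points close independently with probability $q$. A symmetric matrix with independent bounded centered entries has norm $O(\sqrt N)$ with high probability \cite[Section 4.4]{Versh}. The diagonal of $\Gamma-qJ$ adds at most $1$, so (G1) follows.

In (G2), the events $u^i\simeq v^j$ are independent and have probability $q^w$. By the Chernoff bound, at least $6q^wL^2$ of them occur with probability at most $2^{-6q^wL^2}\le2^{-6LN^c}$. There are at most $2LN^{4L}$ families to consider, so a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
For the upper bound, take an independent set of length $j$ for $\sR_{P,\ell}$, and keep the words having the most frequent index sequence in $[\ell]^j$. They give an independent set of length $jm$ for $\sR$.

For the lower bound, take a largest independent set of $G_{[j(m-s)]}$. At least a $(jm+1)^{-s}$-fraction of its words have one type $P_0$. By rounding up, choose a type $P$ with denominator $m$ such that $mP(x)\ge(m-s)P_0(x)$ for all $x$. Append a common suffix so that these words have length $jm$ and type $P$.

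A uniform permutation of the positions sends each word into $(T_P)^j$ with probability at least
\[
|T_P|^j\,2^{-jmH(P)}\ge(m+1)^{-sj}.
\]
Thus $\sR_{P,\ell}$ has an independent set of length $j$, with all indices equal to $1$, of size at least $\alpha(G_{[j(m-s)]})(jm+1)^{-s}(m+1)^{-sj}$. Let $j\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{th:rigid}}\label{sec:proofrigid}

The idea is to count close pairs in two ways. In a well spread set, two random words have close inputs with probability at least about $q^n$. By coherence their outputs are then close at no further cost. On the other hand, each unpredictable entry costs a factor $q$, unless it duplicates another entry. We will show that the two counts force copies.

Several tools are borrowed. Spread sets, their restoration by fixing coordinates, and sets of dangerous values come from query-to-communication lifting \cite{GLMWZ,GPW,CFKMP}. Lemma \ref{lem:pairs} starts from the tensor argument of Lov\'asz \cite{Lovasz}. Lemma \ref{lem:match} uses the Fourier analysis of the linearity test \cite{BLR,BCHKS}, followed by a quadratic test as in \cite{BGS}.

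\subsection{Definitions}

In this section logarithms and entropies are in base $N$, so $\log(1/q)=c$. Put
\[
M=(k+1)n,\qquad\delta=\gamma n,\qquad\text{so that }100\,cM=\gamma^2\delta .
\]
All constants implied by $O(\cdot)$ are absolute and independent of $C$. The constant $C$ is chosen last, large in terms of them. By \eqref{eq:Nlarge}, every factor $2^{O(M)}$ below is then at most $cN^{c^2n/6}$.

All sets of words below are nonempty subsets of $S_0$, hence coherent. For the set $S$ under discussion, $\mu$ is its uniform distribution and $\xi\sim\mu$. For $x\in S$ and a set $T$ of indices, put
\[
\imath_x(T)=-\log\Pr(\xi_T=x_T),\qquad H(T)=H(\xi_T).
\]
A subset of $S$ is \emph{negligible} if its measure is at most $2^{O(M)}N^{-c^2n/6}$. A union of $2^{O(M)}$ negligible sets is negligible, and a negligible set has measure at most $c$.

\begin{definition}[Spread, large]
Let $\cA_S$ be the set of inputs that are not constant on $S$, and put
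\[
d(S)=|\cA_S|,\qquad\Phi(S)=\log|S|-0.9\,d(S).
\]
The set $S$ is spread if $\imath_x(T)\ge0.9|T|$ for all $x\in S$ and $T\subseteq\cA_S$. It is large if $\Phi(S)\ge0.1n-3\delta$.
\end{definition}

For $S'\subseteq S$ we have $\Phi(S')\ge\Phi(S)+\log\mu(S')$.

\begin{definition}[Schedule, fresh index, weight]
A schedule is a sequence of disjoint blocks, each consisting of one or two indices. Let $i$ be a scheduled index, and let $U$ be the union of the blocks before its block. Then $i$ is fresh for $x\in S$ if
\[
\Pr(\xi_i=x_i\mid\xi_U=x_U)\le q^6,
\]
and stale otherwise. A block counts for $x$ if all its indices are fresh for $x$ and the entries of $x$ on it are distinct. The weight of $x$ is the total size of the blocks that count.
\end{definition}

Given $x_U$, fewer than $q^{-6}$ values of $x_i$ make $i$ stale. We can specify such a value by its rank in a fixed ordering of them. This gives a fact that we use repeatedly.

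\smallskip\noindent
$(*)$ \emph{Among words with a given set of fresh indices, the entries on any initial part of the schedule are determined by the fresh entries in that part and by a rank vector. The rank vector takes at most $N^{6cM}$ values.}
\smallskip

To schedule a set \emph{singly} means to list it in blocks of size one, in a fixed order.

\subsection{Main proof}

\begin{lemma}\label{lem:spread}
If $\Phi(S)\ge\Phi(S')$ for all $S'\subseteq S$, then $S$ is spread. Hence every set has a spread subset with no smaller value of $\Phi$. If $S$ is large, then $\log|S|\ge n-39\delta$, and $\imath_x(T)\ge|T|-40\delta$ for all $x\in S$ and $T\subseteq\cA$.
\end{lemma}

\begin{lemma}\label{lem:weight}
If $S$ is spread, then for any schedule the words of weight greater than $d(S)+cn$ form a negligible set.
\end{lemma}

\begin{lemma}\label{lem:incr}
Suppose that $\Phi(S)\ge0.1n-2\delta$, and that $F\subseteq\cB$ satisfies
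\begin{equation}\label{eq:fiber}
|\{x\in S:x_F=v\}|\le N^{n-|F|+\delta}\quad\text{for all }v.
\end{equation}
Then there is $S^*\subseteq S$ with $\Phi(S^*)\ge\Phi(S)-3cn$ on which at least $|F|/4-O(\delta)$ outputs of $F$ are copies.
\end{lemma}

Put $\kappa=\gamma^2/k$. Choose $S\subseteq S_0$ maximizing
\[
\Psi(S)=\Phi(S)+\kappa\cdot(\text{number of outputs that are copies on }S).
\]
Copies remain copies on subsets, so $S$ is spread by Lemma \ref{lem:spread}. Comparison with $S_0$ gives
\begin{equation}\label{eq:PhiS}
\Phi(S)\ge\log|S_0|-0.9n-\gamma^2n .
\end{equation}

Schedule singly the outputs that are not copies on $S$, and then the inputs. The weight of a word is now its number of fresh indices. By Lemma \ref{lem:weight}, there is $S_1\subseteq S$ with $\mu(S_1)\ge2^{-M-1}$ whose words all have the same fresh outputs $F$ and the same fresh inputs $I$, where
\begin{equation}\label{eq:FI}
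|F|+|I|\le d(S)+cn .
\end{equation}
The unscheduled outputs are copies. So by $(*)$, a word of $S_1$ is determined by $x_F$, $x_I$ and its rank vector. In particular, $S_1$ and $F$ satisfy \eqref{eq:fiber}. Since $\log|S_0|\ge n-\delta$, we also have $\Phi(S_1)\ge\Phi(S)-cn\ge0.1n-2\delta$.

Apply Lemma \ref{lem:incr} to $S_1$. The copies that it produces were not copies on $S$. The maximality of $\Psi(S)$ therefore gives
\[
\kappa\big(|F|/4-O(\delta)\big)\le4cn\le\kappa\delta,
\]
and so $|F|=O(\delta)$.

Partition $S_1$ according to the rank vector, the value of $x_F$, and the tags of $x_I$. By \eqref{eq:FI}, the logarithm of the number of parts is at most
\[
6cM+|F|+(1-\gamma)|I|\le(1-\gamma)d(S)+O(\gamma^2n).
\]
Let $\Sigma$ be a largest part. By $(*)$, the outputs that are not copies on $S$ are constant on $\Sigma$, and the payloads of $x_I$ determine $x\in\Sigma$. Finally,
\begin{align*}
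\log|\Sigma|&\ge\Phi(S)-(0.1-\gamma)d(S)-O(\gamma^2n)\\
&\ge\log|S_0|-(1-\gamma)n-O(\gamma^2n),
\end{align*}
where the second line uses \eqref{eq:PhiS} and $d(S)\le n$. This proves Theorem \ref{th:rigid}. \qed

\subsection{Proof of Lemmas \ref{lem:spread} and \ref{lem:weight}}

Call a measure on $\Omega^w$, $w\in\{1,2\}$, \emph{light} if it has total mass at most $1$, is supported on tuples with distinct entries, and has all one-coordinate marginals bounded pointwise by $q^6$.

\begin{lemma}\label{lem:light}
\begin{enumerate}
\item For light $\nu$ there is $D(\nu)\subseteq\Omega$, of size at most $2q^{-3}$, such that $\nu\{v:v\simeq u\}\le8q^w$ for every $u\in(\Omega\setminus D(\nu))^w$ with distinct entries.
\item For light $\nu,\nu'$, we have $(\nu'\otimes\nu)\{(u,v):u\simeq v\}\le9q^w$.
\item In a coherent set, at most $N^{6cM}$ words have the same inputs.
\end{enumerate}
\end{lemma}

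\begin{proof}
1) Consider the tuples $u$ with distinct entries and $\nu\{v:v\simeq u\}>8q^w$. Take a maximal family of them with no entry in common. If it has fewer than $L=q^{-3}$ members, let $D(\nu)$ be the set of its entries.

Otherwise take members $u^1,\dots,u^L$. Draw $v^1,\dots,v^L$ independently from $\nu$, where the missing mass means that nothing is drawn. Discard $v^j$ if it has an entry in common with some $u^i$ or with an earlier draw. This has probability at most $4L\cdot2q^6\le q^2$. The expected number of close pairs $(u^i,v^j)$ with $v^j$ retained is therefore at least $7q^wL^2$. This contradicts (G2).

2) The tuples meeting $D(\nu)$ have $\nu'$-mass at most $4q^3\le q^w$. Apply 1) to the others.

3) A set of pairwise close symbols has fewer than $q^{-6}$ elements, since otherwise its uniform distribution would violate 2). Words with equal inputs are pairwise close at each output. So each output takes fewer than $q^{-6}$ values on them.
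\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spread}]
Let $T\subseteq\cA_S$. Restricting $S$ to the words equal to $x$ on $T$ lowers $\log|S|$ by $\imath_x(T)$, and lowers $d(S)$ by at least $|T|$. This proves the first assertion. For the second, maximize $\Phi$ over subsets.

Lemma \ref{lem:light} gives $\log|S|\le d(S)+\delta$. If $S$ is large, it follows that $d(S)\ge n-40\delta$, and then $\log|S|\ge n-39\delta$. At most $N^{n-|T|+\delta}$ words have given entries on $T\subseteq\cA$, which proves the last assertion.
\end{proof}

For $S'\subseteq S$, put
\[
\operatorname{e}(S')=(\mu\otimes\mu)\{(x,z)\in S'\times S':x\simeq z\}.
\]

\begin{lemma}\label{lem:pairs}
If $S$ is spread, then $\operatorname{e}(S')\ge2^{-8n}\mu(S')^6q^{d(S)}$ for every $S'\subseteq S$.
\end{lemma}

\begin{proof}
Write $d=d(S)$, $m=\mu(S')$ and $\Delta=\Gamma-qJ$. By coherence, two words of $S$ are close as soon as they are close on $\cA_S$. For $U\subseteq\cA_S$, let $\varphi_U$ be the marginal on $U$ of the restriction of $\mu$ to $S'$, viewed as a vector. Since $S$ is spread, $\|\varphi_U\|_2^2\le N^{-0.9|U|}$.

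For $T\subseteq\cA_S$, let $\operatorname{e}_T\le\operatorname{e}(S')$ be the mass of the close pairs in $S'\times S'$ that are equal on $T$. By (G1), $\Gamma+\rho\,\mathrm{Id}\succeq qJ\succeq0$. Taking $d$-th tensor powers and evaluating at $\varphi_{\cA_S}$ gives
\begin{equation}\label{eq:psd}
\sum_{T\subseteq\cA_S}\rho^{|T|}\operatorname{e}_T\ge q^dm^2 .
\end{equation}
Expanding $\Gamma=qJ+\Delta$ outside $T$ gives
\[
\operatorname{e}_T=\!\!\sum_{U\subseteq\cA_S\setminus T}\!\!q^{d-|T|-|U|}\big\langle\varphi_{T\cup U},(\mathrm{Id}^{\otimes T}\otimes\Delta^{\otimes U})\varphi_{T\cup U}\big\rangle .
\]
As $\rho N^{-0.9}/q=N^{2c-0.4}\le N^{-1/3}$, we obtain
\[
\rho^{|T|}\operatorname{e}_T\le2^nq^dN^{-|T|/3}.
\]
Define $j>0$ by $N^{j/3}=2\cdot4^n/m^2$. The terms with $|T|\ge j$ contribute at most $q^dm^2/2$ to \eqref{eq:psd}. Since $\rho\le N^{2/3}$, the other terms contribute at most
\[
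2^nN^{2j/3}\operatorname{e}(S')=4\cdot32^nm^{-4}\operatorname{e}(S').
\]
Thus $\operatorname{e}(S')\ge q^dm^6/(8\cdot32^n)\ge2^{-8n}m^6q^d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Fix a collection of blocks of total size $\omega$. Reveal two independent words $x,z\sim\mu$ block by block. Given the earlier blocks, their next blocks are independent. The conditional law of each, restricted to the values for which the block counts, is light. By Lemma \ref{lem:light},
\begin{equation}\label{eq:seq}
\Pr\left(\begin{array}{c}x,z\text{ are close on the collection, and}\\ \text{all its blocks count for both words}\end{array}\right)\le9^Mq^{\omega}.
\end{equation}
Let $S'$ consist of the words for which all blocks of the collection count. If $\omega>d(S)+cn$, then \eqref{eq:seq} and Lemma \ref{lem:pairs} give $\mu(S')^6\le2^{8n}9^MN^{-c^2n}$. There are at most $2^M$ collections.
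\end{proof}

\subsection{Proof of Lemma \ref{lem:incr}}

We proceed in four steps. First, any set of outputs is nearly determined by a set of inputs that is hardly larger. Second, this set of inputs can be chosen independently of the word. Third, the resulting map between sets comes from a matching of indices. Finally, many matched entries are equal.

\begin{lemma}\label{lem:junta}
Let $S$ be large and spread. Outside a negligible set, every $x\in S$ has the following property. For each $P\subseteq\cB$ there is $K\subseteq\cA$ with
\[
|K|\le|P|+O(\delta),\qquad\imath_x(P\cup K)\le|K|+\delta .
\]
\end{lemma}

\begin{proof}
By a union bound it suffices to treat one $P$. Put $\theta=\frac12+2c$. For each $x$ choose $T\subseteq\cA_S\cup P$ minimizing $\imath_x(T)-\theta|T|$, and put $K=T\cap\cA$. Comparison with the empty set and Lemma \ref{lem:spread} give
\[
|K|-40\delta\le\imath_x(T)\le\theta(|K|+|P|).
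\]
Hence $|K|\le|P|+O(\delta)$.

Schedule $T$ singly. Let $S'$ be the class of words with a given $T$ and a given set $E\subseteq T$ of fresh indices. There are at most $4^M$ classes. Put $V=(\cA_S\cup P)\setminus T$. For a value $v$ of $\xi_T$ and $U\subseteq V$, define
\[
\varphi^v_U(u)=\Pr(\xi\in S',\ \xi_U=u\mid\xi_T=v).
\]
If this is positive, minimality of $T$ for a word of $S'$ with these entries shows that it is at most $N^{-\theta|U|}$. So $\|\varphi^v_U\|_2^2\le N^{-\theta|U|}$. Expand $\Gamma=qJ+\Delta$ and use $\rho N^{-\theta}=q$. For all $v,v'$ we get
\[
\langle\varphi^v_V,\Gamma^{\otimes V}\varphi^{v'}_V\rangle\le\sum_{U\subseteq V}q^{|V|-|U|}(\rho N^{-\theta})^{|U|}\le2^Mq^{|V|}.
\]
By \eqref{eq:seq}, the close pairs $(v,v')$ for which $E$ is fresh on both sides have mass at most $9^Mq^{|E|}$. Therefore
\[
\operatorname{e}(S')\le18^Mq^{|E|+|V|},\qquad|V|=d(S)-|K|+|P\setminus T|.
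\]
By Lemma \ref{lem:pairs}, the class is negligible unless $|E|+|P\setminus T|\le|K|+cn$. In that case $(*)$ shows that it has at most $N^{|K|+7cM}$ projections onto $P\cup K$. Its words with $\imath_x(P\cup K)>|K|+\delta$ then have measure at most $N^{7cM-\delta}$, which is negligible.
\end{proof}

If $S$ is large and satisfies \eqref{eq:fiber}, then at most $N^{n-|P|+\delta}$ words have given entries on $P\subseteq F$. Together with Lemma \ref{lem:spread}, this gives for all $x\in S$
\begin{equation}\label{eq:full}
\imath_x(T)\ge|T|-40\delta\qquad\text{if }T\subseteq\cA\text{ or }T\subseteq F .
\end{equation}

\begin{lemma}\label{lem:common}
Let $S$ be large and spread, and let $F$ satisfy \eqref{eq:fiber}. There are $S'\subseteq S$ with $\mu(S')\ge q^{2n}$, and sets $K(P)\subseteq\cA$ for $P\subseteq F$, with the following properties. We have $|K(P)|=|P|+O(\delta)$, and $S'$ has at most $N^{|P|+O(\delta)}$ projections onto $P\cup K(P)$.
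\end{lemma}

\begin{proof}
For each $T\subseteq\cA\cup F$, consider the schedule that lists $T$ singly and then $\cA\setminus T$ singly. We claim that outside a negligible set, every $x$ satisfies, for all $T$,
\begin{align}
\#\{\text{fresh indices in }T\}&\ge\imath_x(T)-\delta,\label{eq:f1}\\
\#\{\text{fresh indices in }\cA\setminus T\}&\ge\log|S|-\imath_x(T)-\delta.\label{eq:f2}
\end{align}
By $(*)$, the words with fresh set $E$ inside $T$ have at most $N^{|E|+6cM}$ projections onto $T$. So those violating \eqref{eq:f1} have measure at most $N^{6cM-\delta}$. Next, fix $x_T$ and the fresh set $E'$ inside $\cA\setminus T$. By $(*)$ and Lemma \ref{lem:light}, at most $N^{|E'|+12cM}$ words remain. Each has conditional probability $N^{\imath_x(T)}/|S|$ given $x_T$. So those violating \eqref{eq:f2} have conditional measure at most $N^{12cM-\delta}$. A union bound proves the claim.

Call a word \emph{typical} if it satisfies the claim and the conclusion of Lemma \ref{lem:junta}. The typical words have measure at least $1/2$. By Lemma \ref{lem:pairs}, the close pairs of typical words have mass at least $2^{-8n-6}q^n$.

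We now show that most of these pairs $(x,z)$ satisfy, for all $T$,
\begin{equation}\label{eq:union}
\#\{\text{indices fresh for $x$ or for $z$}\}\le n+O(\delta).
\end{equation}
Fix $T$ and draw $x,z\sim\mu$ independently. For a scheduled index $i$, take the law of $z_i$ given the earlier entries of $z$, and restrict it to the fresh values. This measure is light. Let $D_i(z)$ be its set from Lemma \ref{lem:light}, and define $D_i(x)$ in the same way. Call $i$ \emph{dangerous} if $x_i\in D_i(z)$ or $z_i\in D_i(x)$.

By \eqref{eq:full}, $\imath_x(U)\ge|U|/2-40\delta$ for every $U\subseteq\cA\cup F$. So for fixed $z$, the probability that $x_i\in D_i(z)$ for all $i\in U$ is at most
\[
(2q^{-3})^{|U|}N^{40\delta-|U|/2}\le N^{41\delta-|U|/2}.
\]
The same holds with $x$ and $z$ exchanged. Hence more than $168\delta$ indices are dangerous with probability at most $2^{M+1}N^{-\delta}$.

Now condition on the earlier entries of both words, which determine $D_i(x)$ and $D_i(z)$. By Lemma \ref{lem:light}, the probability that $x_i\simeq z_i$, that $i$ is not dangerous, and that $i$ is fresh for at least one word is at most $16q$. So this happens at more than $n+\delta$ indices with probability at most $32^Mq^{n+\delta}$.

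Sum over $T$, and note that $N^{-\delta}\le q^{n+\delta}$. The close pairs violating \eqref{eq:union} have mass at most $2^{O(M)}q^{n+\delta}$. By \eqref{eq:Nlarge}, the close pairs of typical words satisfying \eqref{eq:union} for all $T$ have mass at least $2^{-8n-7}q^n\ge q^{2n}$. Fix a typical $z$ whose set $S'$ of partners in such pairs has $\mu(S')\ge q^{2n}$.

For $x\in S'$, add \eqref{eq:f1} for $x$ to \eqref{eq:f2} for $z$, and compare with \eqref{eq:union}. Since $\log|S|\ge n-39\delta$, we get
\[
\imath_x(T)\le\imath_z(T)+O(\delta)\qquad\text{for all }T\subseteq\cA\cup F .
\]
Let $K(P)$ be the set that Lemma \ref{lem:junta} gives for $z$. By \eqref{eq:full}, $|P|-40\delta\le\imath_z(P\cup K(P))\le|K(P)|+\delta$. Thus $|K(P)|=|P|+O(\delta)$. Every $x\in S'$ now has $\imath_x(P\cup K(P))\le|P|+O(\delta)$, which bounds the number of projections.
\end{proof}

\begin{lemma}\label{lem:match}
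Suppose that $H(T)\ge|T|-O(\delta)$ whenever $T\subseteq\cA$ or $T\subseteq F$. Suppose also that for each $P\subseteq F$ there is $K(P)\subseteq\cA$ with
\[
|K(P)|=|P|+O(\delta),\qquad H(P\cup K(P))\le|P|+O(\delta).
\]
Then there are $R\subseteq F$ with $|F\setminus R|=O(\delta)$ and an injection $\pi:R\to\cA$ such that, for a uniformly random subset $P$ of $R$,
\begin{equation}\label{eq:match}
\E\,H(P\cup\pi(P))\le|R|/2+O(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Apply submodularity to $P\cup K(P)$ and $P'\cup K(P')$. If $P$ and $P'$ are disjoint, it gives
\[
H(K(P)\cap K(P'))\le|P|+|P'|-H(P\cup P')+O(\delta)=O(\delta),
\]
so $|K(P)\cap K(P')|=O(\delta)$. If $P\subseteq P'$, it gives
\[
H(K(P)\cup K(P'))\le|P|+|P'|-H(P)+O(\delta),
\]
which is at most $|P'|+O(\delta)$. So in this case $|K(P)\setminus K(P')|=O(\delta)$.

Now compare cardinalities. For any family of at most eight disjoint subsets of $F$, their images under $K$ are disjoint and form a partition of the image of their union, up to $O(\delta)$ elements. In particular, for arbitrary $P,P'$,
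\begin{equation}\label{eq:isom}
|K(P)\triangle K(P')|=|P\triangle P'|+O(\delta).
\end{equation}

For an input $s$, let $u_s(P)\in\{0,1\}$ indicate whether $s\in K(P)$. Let $P_1,P_2,P_3$ be independent uniform subsets of $F$. Consider the two identities
\begin{align}
u_s(P_1\triangle P_2)&=u_s(P_1)\oplus u_s(P_2),\label{eq:xor}\\
u_s(\operatorname{maj}(P_1,P_2,P_3))&=\operatorname{maj}\big(u_s(P_1),u_s(P_2),u_s(P_3)\big),\label{eq:maj}
\end{align}
where the majority of sets is taken element by element. Apply the partition property to the eight cells of the Venn diagram of $P_1,P_2,P_3$, and to all unions of cells. It shows that both identities hold for all but $O(\delta)$ inputs $s$. So if $\eta_s$ is the probability that at least one of them fails for $s$, then $\sum_s\eta_s=O(\delta)$.

Let $g=(-1)^{u_s}$, with Fourier coefficients $\hat g(U)$ for $U\subseteq F$. By \eqref{eq:xor} and Parseval's identity,
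\[
1-2\eta_s\le\sum_U\hat g(U)^3\le\max_U\hat g(U).
\]
Hence there is $U_s\subseteq F$ such that, for uniform $P$, $u_s(P)$ differs from the parity of $|P\cap U_s|$ with probability at most $\eta_s$.

All four sets in \eqref{eq:maj} are uniformly distributed, so this parity function violates \eqref{eq:maj} with probability at most $5\eta_s$. In terms of the indicator vectors $a,a',a''$ of $P_1,P_2,P_3$, it does so exactly when
\[
\sum_{i,j\in U_s,\ i\ne j}(a_ia'_j+a'_ia''_j+a''_ia_j)=1\pmod 2 .
\]
If $|U_s|\ge2$, the left side is a nonzero multilinear polynomial of degree $2$ over $\mathbb F_2$. It therefore equals $1$ with probability at least $1/4$. So only $O(\delta)$ inputs have $|U_s|\ge2$. With
\[
K'(P)=\{s:U_s=\{t\}\text{ for some }t\in P\},
\]
we conclude that $\E|K(P_1)\triangle K'(P_1)|=O(\delta)$.

Let $R$ consist of the $t\in F$ such that $U_s=\{t\}$ for some $s$, and let $\pi(t)$ be one such $s$. The map $\pi$ is injective. The sets $P_1$ and $P_1\triangle(F\setminus R)$ are both uniform and have the same image under $K'$. So \eqref{eq:isom} gives $|F\setminus R|=O(\delta)$. Finally, $P=P_1\cap R$ satisfies $\pi(P)\subseteq K'(P_1)$, and therefore
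\[
H(P\cup\pi(P))\le H(P_1\cup K(P_1))+|K'(P_1)\setminus K(P_1)| .
\]
Taking expectations proves \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:incr}]
Pass to a spread subset by Lemma \ref{lem:spread}, then to the subset given by Lemma \ref{lem:common}, and then again to a spread subset. In total $\Phi$ drops by at most $2cn$, so all these sets are large. Condition \eqref{eq:fiber} and the bounds on projections pass to subsets. From now on $S$ denotes the last of these sets, and $\mu$ and $H$ refer to it. By \eqref{eq:full} and Lemma \ref{lem:common}, Lemma \ref{lem:match} applies. Take $R$ and $\pi$ from it.

Let $P$ be a uniform subset of $R$, and write $\widehat P=P\cup\pi(P)$. For $t\notin P$ put
\[
g_t(P)=2-H(\xi_t\mid\xi_{\widehat P})-H(\xi_{\pi(t)}\mid\xi_{\widehat P}).
\]
By subadditivity and \eqref{eq:match},
\begin{align*}
\E\sum_{t\in R\setminus P}g_t(P)&\le|R|-H(R)-H(\pi(R))+2\,\E H(\widehat P)\\
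&=O(\delta).
\end{align*}
The event $t\in P$ has probability $1/2$ and is independent of $P\setminus\{t\}$. So we also have
\begin{equation}\label{eq:inside}
\E\sum_{t\in P}g_t(P\setminus\{t\})=O(\delta).
\end{equation}

Schedule the blocks $\{t,\pi(t)\}$ for $t\in P$, and then the remaining inputs singly. This schedule has $n+|P|$ indices. For each of them let $\sigma_i=1-H(\xi_i\mid\text{earlier blocks})\ge0$. Conditioning reduces entropy, so by \eqref{eq:inside} the sum of the $\sigma_i$ over $\widehat P$ has expectation $O(\delta)$. The sum over the remaining inputs is
\[
n-|P|-H(\cA\cup P)+H(\widehat P).
\]
It also has expectation $O(\delta)$, by \eqref{eq:full} and \eqref{eq:match}.

Let $p_i$ be the probability that $i$ is stale for $\xi$. Revealing first whether it is stale gives
\[
1-\sigma_i\le\log2+6c\,p_i+(1-p_i),
\]
so $p_i\le2(\sigma_i+\log2)$. As $M\log2\le\delta$, the number of stale indices has expectation $O(\delta)$, where $P$ and $\xi$ are drawn independently.

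Put $E(x)=\{t\in R:x_t=x_{\pi(t)}\}$. A block that does not count contains a stale index or two equal entries. Hence the weight of $x$ is at least
\[
n+|P|-2\,\#\{\text{stale indices}\}-2\,|P\cap E(x)| .
\]
By Lemma \ref{lem:weight}, for each $P$ the expected weight is at most $n+cn+cM$. Averaging over $P$ gives
\[
\E|E(\xi)|\ge|R|/2-O(\delta).
\]
Since $|E(\xi)|\le|R|$, with probability at least $1/4$ we have $|E(\xi)|\ge|R|/4-O(\delta)$. So some set $E$ of size at least $|F|/4-O(\delta)$ equals $E(x)$ on a set $S^*$ of measure at least $2^{-M-2}$. Every output of $E$ is a copy on $S^*$, and passing to $S^*$ lowers $\Phi$ by at most $cn$.
\end{proof}

\end{document}
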